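# A Limit on How Pretraining Can Shape Fine-Tuning: Two-Layer Leaky Networks Need a Shared Subspace for Few-Shot Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In diagonal linear networks, pretraining can create a regime in which fine-tuning selects a few pretrained features from very little data. Can any pretrained state do the same for a fully connected nonlinear network? The usual lower bounds cannot decide this, because they rely on a symmetry that pretraining breaks. Here we prove a lower bound that holds for every pretrained first layer, at every width. We consider two-layer networks whose activation has slope in $[\alpha,1]$, such as leaky ReLU. They are fine-tuned by gradient flow on the squared loss with $n$ standard Gaussian inputs, using any layerwise learning rates and any stopping time. If the initial output and the tasks have bounded norm, a task distribution can be learned to error $\delta$ only if the required changes depend, up to error $O(\delta)$, on one shared input subspace of dimension $O(n/(\alpha^3\delta))$. Learning just one of $M$ orthogonal features takes $\Omega(\alpha^3M)$ samples, even if the network already contains all $M$. For smooth non-affine activations in this class, the restriction to two layers is sharp: an explicitly initialized three-layer network of width $O(M)$ learns $s$-sparse linear teachers to constant accuracy from $O(s\log M)$ samples.

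## 1. Introduction

Pretraining is useful because it lets a network learn a later task from few examples. The architecture and the optimizer stay the same, so whatever has been learned about the family of tasks must be stored in the weights from which fine-tuning starts.

Two kinds of knowledge could be stored there. The first is a subspace: the task will depend on these $M$ features. This reduces the sample requirement to about $M$. The second is sparsity within that subspace: the task will depend on only $s$ of these features. This can reduce the requirement to about $s\log M$, which matters when pretraining supplies far more features than any one task uses.

Lippl and Lindsey (2024) and Anguita et al. (2026) showed that diagonal linear networks can use both. Anguita et al. call the corresponding regimes *lazy, pretraining-dependent* (II) and *rich, pretraining-dependent* (IV), and identify initialization scales that lead to each. They motivate the model by an analogy between its coordinates and the neuron magnitudes of a nonlinear network, and leave the nonlinear theory open. However, a diagonal network has its feature basis built into its wiring. A fully connected network can hold a basis only in its weights, and fine-tuning moves those weights.

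We therefore ask what the *best possible* pretrained state can achieve in a fully connected nonlinear network. A bound that holds for all states covers every pretraining task, algorithm and initialization scale at once. Throughout, inputs are standard Gaussian, the loss is the squared error, and the activation has slope in $[\alpha,1]$.

**Specific Contributions.**

- We prove a structure theorem for two-layer networks with an arbitrary pretrained first layer and $n$ well below the input dimension. Outside a low-dimensional subspace that does not depend on the labels, the sensitivity that fine-tuning can acquire is limited by one fixed quadratic form (Section 4).
- We deduce that, for bounded tasks and bounded initial output, few-shot fine-tuning of these networks requires an approximately shared linear representation. Transfer learning theory commonly assumes such a representation; here it is necessary (Section 5.1).
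- We show that no pretrained state with bounded output gives these networks the logarithmic sample complexity of a sparse bias. Learning one of $M$ orthogonal features takes $\Omega(\alpha^3M)$ samples (Section 5.2).
- For smooth non-affine activations, we construct a three-layer initialization that needs only $O(s\log M)$ samples for sparse linear teachers. This gives an exponential separation between two and three layers (Section 5.3).

For plain ReLU we obtain only a bound for limited training time (Section 5.4).

## 2. Related Work

**Inductive Bias of Fine-Tuning.** Diagonal linear networks move from an $\ell_2$ to an $\ell_1$ bias as their initialization shrinks (Woodworth et al., 2020). Lippl and Lindsey (2024) and Anguita et al. (2026) extended this picture to fine-tuning, and Declèves et al. (2026) proved recovery guarantees for it. For ReLU networks, Lippl and Lindsey used an explicit penalty as a proxy for the dynamics and observed selection among pretrained features in 15 input dimensions. Our results concern the dynamics themselves, in high dimension. Boursier and Flammarion (2026) show that two-timescale fine-tuning of a ReLU network learns a new feature from a number of samples proportional to the dimension. We study sample sizes below that scale.

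**Lower Bounds for Fully Connected Networks.** Rotation-invariant algorithms cannot exploit sparsity (Ng, 2004). This includes networks with a fully connected, rotation-invariantly initialized input layer (Warmuth et al., 2021; see also Abbe and Boix-Adserà, 2022). Two results are closest to ours in allowing an *arbitrary* initialization. Saunshi et al. (2020) treat linear regression, and Warmuth et al. (2021) treat linear networks with at most two layers. The latter argument rests on an exact rank bound that is specific to linear activations. To our knowledge, no corresponding bound was available with a nonlinear hidden layer.

**Shared Representations and Programmed Initializations.** A shared low-dimensional representation is a standard sufficient condition for few-shot learning (Maurer et al., 2016; Du et al., 2021; Tripuraneni et al., 2021). Corollary 5.1 is a converse. Specially designed deep networks can emulate general learning algorithms (Finn and Levine, 2018; Abbe and Sandon, 2020). Our three-layer construction is in that spirit and serves to show where the lower bound ends.

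**Techniques.** Bounding the length of a training path through the smallest singular value of the Jacobian is standard (Oymak and Soltanolkotabi, 2019; Chizat et al., 2019). We combine two such bounds so that they cover all weight scales. Lemma A.2 is a nonlinear counterpart of the Gram matrix estimates of Bartlett et al. (2020). Appendix C uses the link between reparameterization and mirror descent (Amid and Warmuth, 2020) and an estimate in the style of Osher et al. (2005).

## 3. Theoretical Setup

### 3.1 Network Architecture

We study networks of arbitrary width $m$,
$$f_\theta(x)=a^\top\sigma(Wx+b)+c,\qquad W\in\mathbb R^{m\times d}.$$
The activation is *leaky*: it is continuous, continuously differentiable away from finitely many kinks, and satisfies $\alpha\le\sigma'\le1$ for some $\alpha\in(0,1]$. Examples are $\max(z,\alpha z)$ and $\alpha z+(1-\alpha)\log(1+e^z)$. At a kink, backpropagation may use any slope in $[\alpha,1]$.

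### 3.2 Network Training

**Initialization.** Fine-tuning starts from $\theta_0=(W_0,b_0,a_0,c_0)$, fixed before the fine-tuning task and data are drawn. We make no assumption on how $\theta_0$ was produced. We write $f_t$ for the network function at time $t$. A zero readout gives $f_0=0$, as do paired neurons with opposite readout weights of any size and $c_0=0$.

**Dynamics.** For inputs $X\in\mathbb R^{n\times d}$ and labels $y$, let $r=y-f_\theta(X)$ and $L=\frac12\|r\|^2$. The initial residual has norm
$$R:=\|y-f_0(X)\|.$$
The layers $(W,b)$ and $(a,c)$ have learning rates $\eta_1,\eta_2>0$. The biases may also be frozen. Gradients and angles refer to the metric
$$\|\delta\theta\|^2=(\|\delta W\|_F^2+\|\delta b\|^2)/\eta_1+(\|\delta a\|^2+\delta c^2)/\eta_2 .$$

**Definition 3.1.** A *descent path* is a locally absolutely continuous curve $\theta_t$ with two properties. First, the rows of $W_t-W_0$ lie in the span of the training inputs. Second, for almost every $t$, either $\dot\theta_t=0$, or $\nabla L\neq0$ and $\dot\theta_t$ makes an angle of at most $60^\circ$ with $-\nabla L$.

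Gradient flow is a descent path. So is linearly interpolated gradient descent, provided that along each step the gradient changes by at most half of its starting norm.

### 3.3 Data Generative Model

The rows of $X$ are independent $\mathcal N(0,I_d)$ vectors. A teacher $g$, drawn independently of $X$, gives the labels $y_i=g(x_i)$. Norms and inner products of functions are those of $L^2(\mathcal N(0,I_d))$, and the generalization error is
$$\mathcal E:=\|f_t-g\|^2 .$$
For a subspace $V$ with orthogonal projector $P_V$, let $\mathsf E_Vf:=\mathbb E[f(x)\mid P_Vx]$. This is the best approximation of $f$ by a function of $P_Vx$. In all statements, $C$ is a universal constant.

## 4. Theoretical Characterization of What Fine-Tuning Can Change

**Theorem 4.1 (Sensitivity bound).** *Let $\sigma$ be leaky, let $(W_0,b_0)$ be any first layer of any width, and let $k$ be an integer with*
$$64\,n\,\alpha^{-2}\log(17/\alpha)\le k\le d .$$
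*Let $V$ be the span of the training inputs and the top $k$ right singular vectors of $W_0$. There is a matrix $S\succeq0$, depending only on $W_0$ and $k$, with $\operatorname{tr}S\le1$ and $\|S\|_{\rm op}\le1/k$, such that the following holds with probability at least $1-4e^{-\alpha^2k/64}$ over $X$.*

*Simultaneously for all labels $y\in\mathbb R^n$, initial readouts, learning rates, descent paths and times, one can write $f_t-f_0=h+e$ with*
$$|h(x+u)-h(x)|\le\frac{120R}{\alpha^{3/2}}\sqrt{u^\top Su}\quad\text{for all }x\in\mathbb R^d,\ u\perp V,\qquad \|e\|\le\frac{12R}{\alpha\sqrt d}.\tag{1}$$
*In particular,*
$$\|(I-\mathsf E_V)(f_t-f_0)\|\le\frac{132R}{\alpha^{3/2}\sqrt k}.\tag{2}$$

*Proof.* See Appendix A. ∎

For bounded tasks and bounded initial output, $R^2$ is of order $n$. The squared sensitivity limits in (1), summed over an orthonormal basis of $V^\perp$, are then of order $n/\alpha^3$. Pretraining decides how this budget is divided among directions, and the labels cannot reallocate it. Such an ellipsoidal constraint is what a weighted $\ell_2$ penalty produces, as in regime (II). A sparse bias must be able to give weight of order one to whichever direction the labels indicate.

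**Why the Diagonal Analogy Fails.** Suppose the readout starts at zero. To use a pretrained neuron, the network must grow its readout weight. If the pretrained weights are large, the neurons jointly fit the labels before the readout has moved far. If they are small, the readout can grow by a large factor, as in a diagonal network. But each neuron also has $d$ trainable input weights, and these memorize the labels once the readout norm reaches order $(n/d)^{1/4}$. The proof shows that no scale lies between these two cases.

**Linear Probing.** The theorem also holds with the first layer frozen (Appendix A). Since it is uniform over initial readouts, applying it twice covers linear probing followed by full fine-tuning, with doubled constants.

## 5. Understanding Which Learning Regimes Are Attainable

In Sections 5.1 and 5.2, the network is a two-layer leaky network trained along a descent path. The learning rates, the path and the stopping time may depend on the data and even on the teacher.

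### 5.1 Which Task Families Can Be Learned From Few Samples?

**Corollary 5.1 (A shared subspace is necessary).** *Let $g$ be a random teacher with $\|g-f_0\|\le1$ almost surely. Suppose fine-tuning on $n$ samples achieves $\mathbb E\,\mathcal E\le\delta$, where $0<\delta<1$. Then there is a fixed subspace $U$ with*
$$\dim U\le\frac{Cn}{\alpha^3\delta},\qquad \mathbb E_g\|(I-\mathsf E_U)(g-f_0)\|^2\le6\delta .$$

*Proof.* See Appendix B.1. ∎

Consider linear teachers $g(x)=\beta^\top x$ with $\|\beta\|\le1$, and $f_0=0$. The conclusion becomes $\mathbb E\|P_{U^\perp}\beta\|^2\le6\delta$. With $p=\dim U$, we may then replace $U$ by the top $p$ eigenvectors of $\mathbb E\beta\beta^\top$. Least squares on $U$ with $N\ge p+2$ samples has expected error $\big(1+\frac p{N-p-1}\big)\mathbb E\|P_{U^\perp}\beta\|^2$, which is at most $12\delta$ at $N=2p+2$.

Thus a linear probe that knows only the second moments of the tasks matches the best pretrained network, up to a constant factor in error and a factor $O(1/(\alpha^3\delta))$ in samples.

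### 5.2 Can Fine-Tuning Select Among Pretrained Features?

The most favorable task for regime (IV) uses a single pretrained feature.

**Corollary 5.2 (No sample-efficient selection).** *Let $v_1,\dots,v_M\in\mathbb R^d$ be orthonormal, and let $\chi$ have mean zero and variance one under $\mathcal N(0,1)$. Let the teacher be $g_J(x)=\chi(v_J^\top x)$ with $J$ uniform on $\{1,\dots,M\}$. For every initialization with $\|f_0\|\le1$,*
$$\mathbb E\min\{\mathcal E,1\}\ \ge\ 1-C\sqrt{\frac{n+\log M}{\alpha^3M}} .$$

*Proof.* See Appendix B.2. ∎

The zero predictor has error one. Hence, for fixed $\alpha$ and $n=o(M)$, fine-tuning does asymptotically no better than predicting zero, although the initialization may depend on $\chi$ and on all of $v_1,\dots,v_M$.

The order $M$ cannot be improved. Let $\chi$ be the standardized activation and let the first layer compute the $M$ features $\sigma(v_j^\top x)$. These are independent and have densities, so least squares on the readout recovers the teacher from $M+1$ samples almost surely.

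### 5.3 Does a Third Layer Change the Answer?

**Theorem 5.3 (Three layers suffice).** *Let $\sigma$ be leaky, of class $C^3$, and not affine. Fix orthonormal $v_1,\dots,v_M$, a sparsity $s\ge1$ and a sample size $n$. There are a fully connected network with hidden widths $M+1$ and $2M+1$, an initialization with $f_0=0$, and a time $t$ with the following property. For every teacher $g(x)=\sum_j\beta^*_jv_j^\top x$ with $\|\beta^*\|_0\le s$ and $\|\beta^*\|_2\le1$, gradient flow on all weights and biases, with one common learning rate, satisfies*
$$\|f_t-g\|^2\le\frac{Cs\log(2M)}n$$
*with probability at least $0.9$.*

*Proof.* See Appendix C. ∎

On the teachers $v_J^\top x$, a small constant error therefore requires $\Omega(\alpha^3M)$ samples with two layers and only $O(\log M)$ with three.

The construction contains a first-layer neuron with a very large constant output. Its outgoing weights give each second-layer neuron one scalar parameter that trains much faster than its other input weights. These scalars play the role of the coordinates of a diagonal network. The initialization is built by hand, and we give no bound on the size of its weights.

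### 5.4 What Remains True for Plain ReLU?

Let $\sigma$ be 1-Lipschitz and piecewise $C^1$, let $W_0\ne0$ be arbitrary, and run gradient flow from $a_0=0$, $c_0=0$. The energy identity gives
$$\|a_t\|^2\le t\int_0^t\|\dot a\|^2\le\eta_2tR^2/2 .$$
Also $|f_t(x+u)-f_t(x)|\le\|a_t\|\|W_0u\|$ whenever $Xu=0$.

As long as $\eta_2t\|W_0\|_F^2\le\tau$, bound (1) therefore holds with $V$ the span of the inputs, $S=W_0^\top W_0/\|W_0\|_F^2$, $e=0$, and $\sqrt{\tau/2}$ in place of $120\alpha^{-3/2}$. For the teachers of Corollary 5.2, the calculation in Appendix B.2 then gives
$$\mathbb E\min\{\mathcal E,1\}\ge1-C\sqrt{(1+\tau)n/M}.$$
We do not know whether the time restriction can be removed.

## 6. Conclusion

For two-layer leaky networks in Gaussian regression, pretraining can supply a useful subspace, but no pretrained state with bounded output supplies sample-efficient selection within it. In this setting, the sparse advantage seen in diagonal networks depends on their wiring and cannot be recovered by choosing initialization scales. With a smooth non-affine activation, one more layer makes that advantage available again.

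The lower bound does not cover plain ReLU for unlimited time, classification error, adaptive optimizers, or much larger learning rates for the biases. We also have not shown that ordinary pretraining finds three-layer states like the one constructed here. Whether it does, and whether normalization gains provide the same per-neuron parameters in practical networks, are natural next questions.

## Appendix A. Proof of Theorem 4.1

We use two standard facts.

- If $N$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}N\le\lambda^2$ (the Poincaré inequality) and $\Pr(|N-\mathbb EN|>t)\le2e^{-t^2/(2\lambda^2)}$ (Boucheron et al., 2013).
- For $n\le d$, all $n$ singular values of $X$ lie within $\sqrt n+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

The hypothesis on $k$ implies $n\le d/16$. Taking $t=\sqrt d/4$, with probability at least $1-2e^{-d/32}$,
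$$\|X^\top z\|\ge\tfrac12\sqrt d\,\|z\|\ \text{ for all }z\in\mathbb R^n,\qquad \|[X,\mathbf 1]\|_{\rm op}\le2\sqrt d.\tag{3}$$
Let $\Phi_t\in\mathbb R^{n\times m}$ have rows $\sigma(W_tx_i+b_t)$, and set $\nu:=\min_{\|z\|=1}\|\Phi_0^\top z\|$.

### A.1 A Deterministic Bound at All Scales

**Lemma A.1.** *Assume (3). Along every descent path and at every time, $f_t-f_0=h+e$ with $\|e\|\le12R/(\alpha\sqrt d)$ and*
$$|h(x+u)-h(x)|\le A\|W_0u\|\quad\text{for all }x\text{ and all }u\text{ with }Xu=0,$$
*for a finite number $A$ satisfying $\nu A\le30R/\sqrt\alpha$.*

*Proof.* **Step 1: Removing the learning rates.** Scaling both rates by one factor preserves angles, so assume $\eta_1\eta_2=1$. Divide $(W,b)$ by $\sqrt{\eta_1}$ and $(a,c)$ by $\sqrt{\eta_2}$, and replace $\sigma$ by $z\mapsto\sigma(\sqrt{\eta_1}z)/\sqrt{\eta_1}$.

The metric becomes Euclidean and the slope bounds are unchanged. The output bias acquires a constant factor, which plays no role below. Both $\nu$ and $W_0$ are divided by $\sqrt{\eta_1}$, so the claim is unchanged. We may therefore take $\eta_1=\eta_2=1$.

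**Step 2: Two bounds on the path length.** The chain rule holds for almost every $t$ with any choice of slopes at the kinks, because an absolutely continuous function has zero derivative almost everywhere on a level set.

The $a$-component of $-\nabla L$ is $\Phi_t^\top r$. Row $j$ of its $W$-component is $a_jX^\top D_jr$, where $D_j$ is diagonal with entries in $[\alpha,1]$. Let $\ell_t:=\int_0^t\|\dot\theta\|$. By (3), $\|\Phi_t-\Phi_0\|_F\le2\sqrt d\,\ell_t$. Hence $\|\nabla L\|\ge\mu_t\|r\|$, where
$$\mu_t:=\max\Big\{\nu-2\sqrt d\,\ell_t,\ \tfrac12\alpha\sqrt d\,\|a_t\|\Big\}.$$

The angle condition gives $-\frac d{dt}\|r\|\ge\frac12\mu_t\|\dot\theta\|$ almost everywhere, so $\int_0^t\mu\|\dot\theta\|\le2R$. If $R=0$ the path is constant and there is nothing to prove. Otherwise, put $\rho^2:=4R/(\alpha\sqrt d)$. Then
$$\int_0^{\ell_t}(\nu-2\sqrt d\,l)_+\,dl\le2R,\qquad\int_0^t\|a\|\,\|\dot\theta\|\le\rho^2.\tag{4}$$
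The second inequality implies, for all $t$,
$$\big|\,\|a_t\|^2-\|a_0\|^2\big|\le2\rho^2.\tag{5}$$

Call the features *large* if $\nu^2>8R\sqrt d$, and *small* otherwise. For large features, the first integrand in (4) has total integral $\nu^2/(4\sqrt d)>2R$. Thus $\ell_t<\nu/(2\sqrt d)$, and its integral up to $\ell_t$ is at least $\nu\ell_t/2$. For small features, $\nu^2\rho^2\le32R^2/\alpha$. In summary,
$$\text{large:}\quad\ell_t\le4R/\nu\le\rho,\qquad\qquad\text{small:}\quad\nu\rho\le6R/\sqrt\alpha.\tag{6}$$

**Step 3: Small features and $\|a_0\|<2\rho$.** By (5), $\|a_t\|\le3\rho$. Take $h=f_t-f_0$ and $e=0$. If $Xu=0$, then $W_tu=W_0u$, so
$$|h(x+u)-h(x)|\le(\|a_t\|+\|a_0\|)\|W_0u\|\le5\rho\,\|W_0u\| .$$
By (6), $A=5\rho$ has the required property.

**Step 4: The remaining cases.** Set
$$e(x)=a_t^\top[\sigma(W_tx+b_t)-\sigma(W_0x+b_0)] .$$
Then $h=f_t-f_0-e$ equals $(a_t-a_0)^\top\sigma(W_0x+b_0)$ plus a constant. We may take $A=\ell_t$, and we have $\|e\|\le\|a_t\|\ell_t$. It suffices to show that $\nu\ell_t\le6R/\sqrt\alpha$ and $\|a_t\|\ell_t\le3\rho^2$.

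If $\|a_0\|<2\rho$, the features are large. Both inequalities then follow from (6) and $\|a_t\|\le3\rho$.

If $\|a_0\|\ge2\rho$, then (5) keeps $\|a_t\|^2$ between $\frac12\|a_0\|^2$ and $\frac32\|a_0\|^2$. By (4), $\ell_t\le\sqrt2\rho^2/\|a_0\|\le\rho$, and hence $\|a_t\|\ell_t\le\sqrt3\rho^2$. Either alternative in (6) now bounds $\nu\ell_t$. ∎

### A.2 Conditioning of Arbitrary Pretrained Features

Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the singular values of $W_0$, padded with zeros, and let $q_1,\dots,q_d$ be corresponding orthonormal right singular vectors. Define
$$F^2:=\sum_j\min(\lambda_j,\lambda_k)^2\ \ge\ k\lambda_k^2 .$$

**Lemma A.2.** *For $k$ as in Theorem 4.1, $\nu\ge\alpha F/4$ with probability at least $1-2e^{-\alpha^2k/64}$.*

*Proof.* Assume $\lambda_k>0$, since otherwise $F=0$.

**Step 1: Conditioning away the large singular values.** Let $\Gamma:=\sum_j\min(1,\lambda_k/\lambda_j)\,q_jq_j^\top$, with $\lambda_k/0=\infty$. Write $x_i=\Gamma\zeta_i+x_i'$ with independent $\zeta_i\sim\mathcal N(0,I)$ and $x_i'\sim\mathcal N(0,I-\Gamma^2)$, and condition on all $x_i'$. The matrix $W_0\Gamma$ has operator norm $\lambda_k$ and Frobenius norm $F$. Row $i$ of $\Phi_0$ is
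$$\phi_i(\zeta_i)=\sigma(W_0\Gamma\zeta_i+W_0x_i'+b_0),$$
a $\lambda_k$-Lipschitz function of $\zeta_i$. For an independent copy $\zeta_i'$, the slope bounds give
$$\mathbb E\|\phi_i-\mathbb E\phi_i\|^2=\tfrac12\mathbb E\|\phi_i(\zeta_i)-\phi_i(\zeta_i')\|^2\in[\alpha^2F^2,F^2].$$

**Step 2: Removing the means.** Let $P$ project onto the orthogonal complement of $\mathbb E\phi_1,\dots,\mathbb E\phi_n$, and put $\xi_i=P\phi_i(\zeta_i)$. These vectors are independent and centered. By the Poincaré inequality, each of the at most $n$ removed directions carries variance at most $\lambda_k^2$. Therefore
$$\alpha^2F^2-n\lambda_k^2\le\mathbb E\|\xi_i\|^2\le F^2 .$$

**Step 3: Concentration.** For a unit vector $z$, let $N(z):=\|\sum_iz_i\xi_i\|\le\|\Phi_0^\top z\|$. This is a $\lambda_k$-Lipschitz function of $(\zeta_1,\dots,\zeta_n)$, and $\mathbb EN(z)^2=\sum_iz_i^2\,\mathbb E\|\xi_i\|^2$. Using $\operatorname{Var}N(z)\le\lambda_k^2\le F^2/k$,
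$$F^2\ge(\mathbb EN(z))^2\ge\alpha^2F^2-(n+1)F^2/k\ge(\tfrac34\alpha F)^2 .$$
Hence $\alpha F/2\le N(z)\le5F/4$, except with probability $2e^{-\alpha^2k/32}$.

Take an $(\alpha/8)$-net of the unit sphere of $\mathbb R^n$ with at most $(17/\alpha)^n\le e^{\alpha^2k/64}$ points. These bounds hold on the whole net, except with probability $2e^{-\alpha^2k/64}$. Since $N$ is a seminorm, its maximum on the sphere is then at most $(5F/4)/(1-\alpha/8)\le2F$. Its minimum is at least $\alpha F/2-(\alpha/8)2F=\alpha F/4$. ∎

### A.3 Combining the Two Lemmas

Event (3) and the event of Lemma A.2 depend only on $X$, $W_0$ and $b_0$. Since $k\le d$, they hold together with probability at least $1-4e^{-\alpha^2k/64}$.

Set $S:=F^{-2}\sum_{j>k}\lambda_j^2q_jq_j^\top$, or $S=0$ if $F=0$. Then $\operatorname{tr}S\le1$ and $\|S\|_{\rm op}\le1/k$. For $u\perp V$ we have $Xu=0$ and $\|W_0u\|=F\sqrt{u^\top Su}$. The two lemmas give
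$$AF\le4\nu A/\alpha\le120\alpha^{-3/2}R,$$
which proves (1).

In particular, $h$ is $120\alpha^{-3/2}R/\sqrt k$-Lipschitz along $V^\perp$. The Poincaré inequality, applied conditionally on $P_Vx$, bounds $\|(I-\mathsf E_V)h\|$ by this constant. Adding $\|e\|$ proves (2).

If the first layer is frozen, then $\|\nabla L\|\ge\nu\|r\|$ throughout, so $\nu\ell_t\le2R$. The conclusion of Lemma A.1 then holds with $e=0$, and the rest of the proof is unchanged. ∎

## Appendix B. Proofs of the Corollaries

Call the event of Theorem 4.1 *good*. Neither this event nor $V$ depends on the teacher.

### B.1 Proof of Corollary 5.1

Take $k=\lceil2\cdot132^2\,n/(\alpha^3\delta)\rceil$. If $k>d$, take $U=\mathbb R^d$. Otherwise Theorem 4.1 applies, and the good event has probability at least $1/2$. On it, (2) gives
$$\|(I-\mathsf E_V)(g-f_0)\|^2\le2\mathcal E+\delta R^2/n .$$
Since $\mathbb ER^2\le n$, the right side has expectation at most $3\delta$. Some good $X$ therefore satisfies $\mathbb E_g\|(I-\mathsf E_V)(g-f_0)\|^2\le6\delta$. Its subspace $V$ has dimension at most $k+n$ and serves as $U$. ∎

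### B.2 Proof of Corollary 5.2

Take $k=\lceil64\alpha^{-2}(n\log(17/\alpha)+\log M)\rceil$, so that $k+n\le C(n+\log M)/\alpha^3$. If $k>M$, the claim is vacuous for large enough $C$. Otherwise $k\le d$, and the good event has probability at least $1-4/M$.

On this event, set $u_J:=P_{V^\perp}v_J$ and $p_J:=\|P_Vv_J\|$. Orthonormality gives
$$\sum_Jp_J^2\le k+n,\qquad\sum_Ju_J^\top Su_J\le1,\qquad\sum_J\langle f_0,g_J\rangle^2\le1.\tag{7}$$

Suppose first that $p_J^2\le1/2$, so that $\|u_J\|^2\ge1/2$. Let $\mathsf A:=\mathsf E_{u_J^\perp}$ be the orthogonal projection that averages over the direction $u_J$. The component of $v_J$ orthogonal to $u_J$ has norm $p_J$. If $\chi_l$ are the coefficients of $\chi$ in the orthonormal Hermite basis, then
$$\|\mathsf Ag_J\|^2=\sum_{l\ge1}\chi_l^2p_J^{2l}\le p_J^2 .$$
Thus $w:=(I-\mathsf A)g_J$ satisfies $1-p_J^2\le\|w\|^2\le1$, and
$$\mathcal E\ge2\langle g_J-f_t,w\rangle-\|w\|^2=\|w\|^2-2\langle f_0+h+e,w\rangle .$$

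We have $|\langle f_0,w\rangle|\le|\langle f_0,g_J\rangle|+p_J$ and $|\langle e,w\rangle|\le\|e\|$. By (1) and the Poincaré inequality along $u_J$,
$$|\langle h,w\rangle|\le\|(I-\mathsf A)h\|\le120\,\alpha^{-3/2}R\sqrt{2u_J^\top Su_J}.$$
Therefore
$$\min\{\mathcal E,1\}\ge1-2p_J^2-2p_J-2|\langle f_0,g_J\rangle|-C\alpha^{-3/2}R\Big(\sqrt{u_J^\top Su_J}+d^{-1/2}\Big).$$
This also holds when $p_J^2>1/2$, because the right side is then negative.

Average over $J$ and over good $X$, using (7), Cauchy–Schwarz, $d\ge M$ and $\mathbb ER^2\le4n$. This yields
$$\mathbb E\min\{\mathcal E,1\}\ge1-\frac4M-\frac{2(k+n)}M-2\sqrt{\frac{k+n}M}-\frac2{\sqrt M}-C\sqrt{\frac n{\alpha^3M}},$$
which implies the claim. ∎

## Appendix C. Proof of Theorem 5.3

We first analyze a reduced system, and then show that a fully connected network follows it.

Write $\mathbf v(x):=(v_j^\top x)_{j\le M}$. Let $Y\in\mathbb R^{n\times M}$ have rows $\mathbf v(x_i)$, and let $\bar{\mathbf v}$ and $\bar y$ denote sample means. Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$ and $G=\Pi Y$, so that $\Pi y=G\beta^*$.

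### C.1 The Reduced System

**Step 1: Definition.** Pick $z_0$ with $\sigma''(z_0)\ne0$. Solve $Z'=\sigma''(Z)$ with $Z(0)=z_0$, and put $\psi:=\sigma'\circ Z$. Then $\psi'=(Z')^2$ and $\psi$ takes values in $[\alpha,1]$. Hence $\int(Z')^2\le1$, so $Z$ exists on all of $\mathbb R$.

The function $\psi$ is bounded and nondecreasing, with $\psi(1)>\psi(0)$. Set $A:=1/(\psi(1)-\psi(0))$, and choose $T\ge1$ such that $A(\psi(-T/2)-\psi(-\infty))\le1/M$. The reduced system is
$$\dot b_j^\pm=\pm A\sigma''(b_j^\pm)(G^\top\tilde r)_j,\qquad\tilde r:=G(\beta^*-\beta),\qquad\beta_j:=A\big(\sigma'(b_j^+)-\sigma'(b_j^-)\big),\tag{8}$$
started at $b_j^\pm=Z(-T)$. It is the gradient flow of $\frac12\|\tilde r\|^2$, so it exists for all times $\tau\ge0$ and $\|\tilde r\|$ is nonincreasing.

**Step 2: An $\ell_1$ bound.** Let $u(\tau):=AG^\top\int_0^\tau\tilde r$. By uniqueness, $b_j^\pm=Z(-T\pm u_j)$. Hence $\beta_j=H'(u_j)$, where $H$ is the even convex function with $H(0)=0$ and
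$$H'(z)=A[\psi(z-T)-\psi(-z-T)].$$
Let $Q(\beta):=\sum_j\sup_z[\beta_jz-H(z)]$.

We have $H'\ge1$ on $[T+1,\infty)$ and $|\beta_j^*|\le1$. Thus $Q(\beta^*)\le(T+1)\|\beta^*\|_1\le2T\sqrt s$. Also $H'(T/2)\le1/M$, so taking $z=\pm T/2$ gives
$$Q(\beta)\ge\tfrac T2(\|\beta\|_1-1)\quad\text{for every }\beta.$$

The quantity $Q(\beta^*)+\sum_jH(u_j)-u^\top\beta^*$ is nonnegative, starts at $Q(\beta^*)$, and has derivative $-A\|\tilde r\|^2$. Therefore
$$A\tau\|\tilde r(\tau)\|^2\le A\int_0^\tau\|\tilde r\|^2\le Q(\beta^*).$$
Since $u$ is a subgradient of $Q$ at $\beta$, Cauchy–Schwarz gives
$$Q(\beta)\le Q(\beta^*)+u^\top(\beta-\beta^*)=Q(\beta^*)-A\,\tilde r(\tau)^\top\!\int_0^\tau\tilde r\ \le\ 2Q(\beta^*).$$
Thus $\|\beta\|_1\le8\sqrt s+1$ at all times. At $\tau_*:=2T\sqrt s/A$, the error $\Delta:=\beta(\tau_*)-\beta^*$ satisfies
$$\|\Delta\|_1\le10\sqrt s,\qquad\|G\Delta\|\le1.$$

**Step 3: Generalization.** The matrix $Y$ is standard Gaussian. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1), applied to the $\ell_1$ ball, gives
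$$\mathbb E\sup_{\|w\|_1\le1}\big|\,\|Yw\|-\sqrt n\|w\|\,\big|\le C\sqrt{\log(2M)} .$$
Moreover, $\mathbb E\|\bar{\mathbf v}\|_\infty\le C\sqrt{\log(2M)/n}$ and $\|Y\Delta\|\le\|G\Delta\|+\sqrt n\,|\bar{\mathbf v}^\top\Delta|$. By Markov's inequality, with probability at least $0.95$, the predictor
$$f^\circ(x):=\bar y+\beta(\tau_*)^\top(\mathbf v(x)-\bar{\mathbf v})$$
satisfies
$$\|f^\circ-g\|^2=\|\Delta\|^2+(\bar{\mathbf v}^\top\Delta)^2\le Cs\log(2M)/n.\tag{9}$$

### C.2 Realization in a Fully Connected Network

**Step 1: Initialization.** A leaky activation is a bijection of $\mathbb R$; let $z_*$ be its zero. For parameters $\varepsilon,B,K>0$, initialize as follows.

- The first layer has neurons $\sigma(\varepsilon v_j^\top x+z_*)$ for $j\le M$, and one neuron whose bias gives it the constant output $K$.
- The second layer has neurons $(j,\pm)$, each with bias $Z(-T)$ and weight $1/\sigma'(z_*)$ from first-layer neuron $j$. It also has one neuron whose bias gives it the constant output $BK$.
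- The readout weight of neuron $(j,\pm)$ is $\pm A/\varepsilon$.

All other parameters start at zero, and all parameters are trained. The pairs cancel, so $f_0=0$.

**Step 2: Rescaling.** Write $\theta=\theta_0+\vartheta/K$ and $t=\tau/K^2$. Then $\vartheta(\tau)$ follows the gradient flow of $L$ in the coordinates $\vartheta$. Hence $\int\|\dot\vartheta\|^2d\tau\le\|y\|^2/2$, and $\|\vartheta\|\le\|y\|\sqrt{\tau_*/2}$ on $[0,\tau_*]$.

Restrict $X$ to a bounded set of probability at least $0.95$. Then $y$, $r$ and $\vartheta$ are bounded independently of $\varepsilon,B,K$ and the teacher. Below, $o(1)$ denotes a quantity that vanishes uniformly on these bounded sets when we let first $K\to\infty$, then $B\to\infty$, and then $\varepsilon\to0$.

Let $b_j^\pm-Z(-T)$ be the coordinate of $\vartheta$ for the weight from the constant first-layer neuron to $(j,\pm)$. Let $c$ be the coordinate for the readout weight of the constant second-layer neuron. For bounded $\vartheta$ and $x$, the outputs of these two neurons are $K+O(1/K)$ and $BK+O(1)$, and their $\vartheta$-gradients are $O(1/K)$ and $O(1)$. As $K\to\infty$, the network function therefore converges, together with its $\vartheta$-gradient, to
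$$Bc+\sum_{j,\pm}\pm\frac A\varepsilon\,\sigma\!\left(b_j^\pm+\frac{\sigma(\varepsilon v_j^\top x+z_*)}{\sigma'(z_*)}\right).$$

The inner fraction equals $\varepsilon v_j^\top x+O(\varepsilon^2)$. Since $\sigma$ is $C^3$, Taylor expansion gives
$$f(x)=p(\vartheta)+\beta^\top\mathbf v(x)+E(\vartheta,x),\qquad p:=Bc+\sum_{j,\pm}\pm\frac A\varepsilon\sigma(b_j^\pm).\tag{10}$$
Here $\beta$ is the function of $b$ defined in (8), and $E$ and $\nabla_\vartheta E$ are $o(1)$ for bounded $x$.

For $K\ge1/\varepsilon\ge1$, the three weight matrices have norms $O(\varepsilon)$, $O(1)$ and $O(1/\varepsilon)$. So $f$, and hence $E$, is Lipschitz in $x$ with a uniformly bounded constant. It follows that $E$ is also $o(1)$ in Gaussian $L^2$.

**Step 3: Convergence of the dynamics.** Let $\omega:=\mathbf 1^\top r$. By (10), $\dot c=B\omega+o(1)$, so the energy bound gives
$$B^2\int_0^{\tau_*}\omega^2\le\|y\|^2+o(1).$$
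Consequently $\int_0^{\tau_*}\omega^2=o(1)$ and $\varepsilon^{-1}\int_0^{\tau_*}|\omega|=o(1)$. Equation (10) also gives $\Pi r=G(\beta^*-\beta)+o(1)$ and
$$\dot b_j^\pm=\pm A\sigma''(b_j^\pm)\big[(G^\top\Pi r)_j+\bar{\mathbf v}_j\,\omega\big]\pm\frac A\varepsilon\sigma'(b_j^\pm)\,\omega+o(1).$$
This is (8), plus a forcing term whose absolute value has integral $o(1)$. The vector field of (8) is locally Lipschitz, and both trajectories are bounded. By Grönwall's inequality, $b$ is within $o(1)$ of the solution of (8), uniformly on $[0,\tau_*]$.

**Step 4: The intercept.** The quantity $\|r\|^2=\|\Pi r\|^2+\omega^2/n$ is nonincreasing. Also, $\|\Pi r\|^2$ is within $o(1)$ of the uniformly Lipschitz function $\|\tilde r(\tau)\|^2$. Comparing $\|r(\tau_*)\|^2$ with its average over $[\tau_*-\kappa,\tau_*]$ gives
$$\omega(\tau_*)^2/n\le O(\kappa)+o(1)$$
for each fixed small $\kappa>0$. Hence $\omega(\tau_*)=o(1)$.

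Averaging (10) over the training inputs now gives $p=\bar y-\beta^\top\bar{\mathbf v}+o(1)$ at time $\tau_*$. Therefore $\|f_t-f^\circ\|=o(1)$ at $t=\tau_*/K^2$.

Choose $\varepsilon$ small, then $B$ large, and then $K$ large, so that $\|f_t-f^\circ\|^2\le1/n$ for all teachers and all $X$ in the bounded set. Together with (9), this proves the theorem with probability at least $0.9$. ∎
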